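# The Cell Complexity of Curvature-Compensated Safety Certificates for Polynomial Systems on Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent data-driven method certifies a safe set by covering it with cells and adding, on each cell, quadratic forms that make the closed-loop facet maps convex. This paper determines the worst-case trade-off between the number of cells and the resulting constraint tightening, for disturbance-free systems with a polynomial dictionary of fixed degree $k$ on a symmetric box in $\mathbb R^n$. With $p^n$ optimally shaped cells, $p\ge2$, the tightening for a nonlinearity of unit amplitude is of order

$$p^{-2}+\sqrt{\log n}\,p^{-3}+\sqrt n\,p^{-4}+\sqrt{n\log n}\,p^{-5}+n\,p^{-6},$$

where terms beyond $p^{-k}$ are dropped. The bounds match up to constants depending on $k$, except for a factor $\log n$ when $k=5$ and $p<(\log n)^{3/2}$. For axis-parallel cells, the corresponding law is $p^{-2}+\sqrt n\,p^{-3}+np^{-4}$. Consequently, certifying every closed loop with a fixed contraction margin takes $n^{(1/8+o(1))n}$ cells in degrees four and five, and $n^{(1/6+o(1))n}$ cells in every higher degree. The count is already superexponential in degree three.

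## I. Introduction

A polytope is controlled invariant for a linear system as soon as a safe input exists at each vertex [2]. For nonlinear systems, the vertices no longer determine what happens between them. The main remedies are 1) Bernstein and blossoming relaxations [3], 2) sum-of-squares programs [4], and 3) convex upper bounds on the dynamics, which restore the vertex test [5], [6].

Modares, Kiumarsi, and Modares [1] give a direct data-driven method of the third kind. It assigns a positive semidefinite slack matrix to each cell and facet, and pays for convexity by tightening the vertex inequalities. Their simulations in dimensions three and four show large gains from refining the cells. They do not quantify how much a given number of cells can achieve, or whether the shape of the cells matters.

Quadratic convexification also underlies the $\alpha$BB method of global optimization [7], [8]. Its error is known to be quadratic in the cell diameter, with a function-dependent prefactor, and box counts have been estimated in terms of such prefactors [9]. These estimates do not bound the prefactor by the amplitude of the function, and they give no lower bound for cells of arbitrary shape. Hardness results for convexity on a box [10] and for control invariance [11] do not count cells. The exponential lower bounds of [12] concern integer programs.

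Another line of work relates quadratic majorants of quadratic forms to factorization through Hilbert space [13]. On a box, Grothendieck's theorem supplies dimension-free majorants, and its direct trilinear extensions are known to fail [14]. The quadratic case below is a consequence of that theorem.

This paper gives the trade-off for polynomial systems of any fixed degree on a box, without disturbances. Among axis-parallel covers, uniform grids are worst-case optimal up to constants. Cells adapted to the nonlinearity can do much better. For cubic systems, $2^n$ adapted cells reduce the worst-case tightening from order $\sqrt n$, its value on the orthants, to order $\sqrt{\log n}$. We prove lower bounds for all polytopic covers, slack matrices, and reference points. They match the upper bounds apart from one logarithmic window in degree five. To our knowledge, these are the first bounds of this kind for quadratic convexification.

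**Notations and Definitions.** Throughout, $n\ge2$, $k\ge2$, and $\mathcal S=[-1,1]^n$. For a function, $\|\varphi\|=\max_{\mathcal S}|\varphi|$. For a $j$-linear form $T$, $\|T\|$ is the maximum of $|T|$ on $\mathcal S^j$, and $\|T\|_F$ is the Euclidean norm of its coefficient array. The volume of a set is $|\Omega|$, and $\sigma_\Omega$ is its support function. We write $\zeta$ for a standard Gaussian vector and $\gamma$ for its law. The relation $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $k$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

**Definition 1.** The set $\mathcal S$ is *$\lambda$-contractive* if the closed loop maps it into $\lambda\mathcal S$. It is *invariant* if this holds with $\lambda=1$.

**Definition 2.** A *cover* is a finite family of polytopes $\mathcal C_c$, called cells, whose union is $\mathcal S$. Cells may overlap. In a *box cover*, every cell is an axis-parallel box.

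## II. Problem Formulation

### A. Problem Setup

Consider the system

$$x(t+1)=\bar A_1x(t)+A_2Q(x(t))+Bu(t)\tag{1}$$

with unknown matrices and safe set $\mathcal S$. Any origin-symmetric box reduces to $\mathcal S$ by scaling.

**Assumption 1.** The known dictionary $Q$ consists of polynomials of degree at most $k$ without constant or linear terms.

**Assumption 2.** The columns of $X_0,U_0,X_1$ are noise-free samples of states, inputs, and successors, not necessarily from one trajectory. The matrix $V_0=[X_0;\,Q(X_0)]$ has full row rank.

Fix a cover and reference points $\bar x_c$. The vertices $x_\ell$ of the cells are called nodes. The certificate of [1, Theorem 3] asks for vectors $g_\ell$, a matrix $G_{K,2}$, and slacks $E^\pm_{c,i}$ such that, with $h=X_1G_{K,2}Q$,

$$\pm\big([X_1g_\ell]_i+h_i(x_\ell)\big)+\tfrac12(x_\ell-\bar x_c)^\top E_{c,i}^\pm(x_\ell-\bar x_c)\le\lambda,\tag{2a}$$

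$$E_{c,i}^\pm\succeq0,\qquad E_{c,i}^\pm\pm\nabla^2h_i(x)\succeq0\quad\forall x\in\mathcal C_c,\tag{2b}$$

$$V_0g_\ell=[x_\ell;\,0],\qquad V_0G_{K,2}=[0;\,I].\tag{2c}$$

These conditions are imposed for both signs, all $i$ and $c$, and every vertex $x_\ell$ of $\mathcal C_c$. They make $\mathcal S$ $\lambda$-contractive under

$$u(x)=\sum_\ell\theta_\ell(x)U_0g_\ell+U_0G_{K,2}Q(x),\tag{3}$$

where $\theta(x)$ represents $x$ as a convex combination of the vertices of a cell. We call the quadratic term in (2a) the *tightening*.

**Motivating Example.** Let $n=2m$, let $H$ be an $m\times m$ Hadamard matrix, and write $x=(\xi,y)$. Put

$$\varphi(x)=m^{-2}\sum_{l=1}^m(H\xi)_l^2\,y_l^2 .$$

Then $0\le\varphi\le1$ on $\mathcal S$, with $\varphi=1$ at every vertex. Let $x_1(t+1)=\alpha\varphi(x(t))$ with $\alpha>0$, let $x_n(t+1)=u(t)$, and let the other states reset to zero. With $u=0$, the box is invariant exactly when $\alpha\le1$.

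With one cell, (2b) forces each $y$-diagonal entry of $E^-_{1,1}$ to be at least $2\alpha$, and the trace of its $\xi$-block to be at least $2\alpha$. Averaging (2a) over the vertices gives $\alpha m\le\lambda$. Thus at most a fraction $2/n$ of the admissible amplitude is certified.

**Problem 1.** Under Assumptions 1 and 2, determine the least worst-case tightening attainable with a given number of cells. Deduce how many cells are needed to certify every closed loop that has a fixed contraction margin.

### B. A Geometric Representation of the Tightening

For a polynomial $\varphi$ and a convex set $\mathcal C$, define

$$\tau(\varphi,\mathcal C)=\inf\Big\{\sup_{x,x'\in\mathcal C}(x-x')^\top E(x-x'):\ -E\preceq\nabla^2\varphi\preceq E\text{ on }\mathcal C\Big\}.\tag{4}$$

This quantity is subadditive and absolutely homogeneous in $\varphi$, and it ignores affine terms. It is monotone in $\mathcal C$ and invariant under affine changes of coordinates.

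**Lemma 1.** *Fix $h_i$ and $\mathcal C_c$. Let $\Delta$ be the infimum, over reference points and slacks satisfying (2b), of the largest tightening over both signs and all vertices. Then*

$$\tfrac1{16}\tau(h_i,\mathcal C_c)\le\Delta\le\tfrac12\tau(h_i,\mathcal C_c).$$

*Proof:* For the upper bound, take $E^+=E^-=E$ and any reference point in the cell. Conversely, suppose that all tightenings are at most $\delta$. By convexity, the same bound holds throughout the cell. The triangle inequality gives $(x-x')^\top E^\pm(x-x')\le8\delta$, and $E^++E^-$ is admissible in (4). ∎

For real $p\ge1$, define

$$\Pi_k(n,p)=\sup_{\varphi_1,\dots,\varphi_n}\ \inf_{\{\mathcal C_c\}}\ \max_{c,i}\ \tau(\varphi_i,\mathcal C_c).$$

The supremum is over polynomials of degree at most $k$ with $\|\varphi_i\|\le1$. The infimum is over covers with at most $p^n$ cells. Define $\Pi_k^{\rm box}(n,p)$ in the same way with box covers.

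**Remark 1.** If $[V_0;U_0]$ has full row rank, the node inputs $U_0g_\ell$ are free, so (3) can agree with any feedback at the nodes. If some feedback attains contraction $\lambda^\star$, then (2) is feasible for every $\lambda>\lambda^\star+\frac12\max_{c,i}\tau(h_i,\mathcal C_c)$. The upper bounds below therefore also control the loss relative to arbitrary feedback.

## III. Axis-Parallel Cells

We first treat the grids proposed in [1], which serve as the baseline.

**Theorem 1.** *For all $p\ge1$,*

$$\Pi_k^{\rm box}(n,p)\asymp\sum_{j=2}^{\min(k,4)}n^{(j-2)/2}\,p^{-j}.$$

*The uniform grid with $\lfloor p\rfloor$ pieces per coordinate achieves the upper bound.*

*Proof:* See Appendix. ∎

In particular, the worst-case tightening with one cell has order $1$, $\sqrt n$, and $n$ in degrees two, three, and at least four.

**Remark 2.** The dimension enters through products of different variables. If $\varphi=\sum_a\varphi_a(x_a)$, the oscillations of the $\varphi_a$ sum to at most $2\|\varphi\|$. Markov's inequality and a diagonal slack then give $\tau\lesssim p^{-2}\|\varphi\|$ on the uniform grid. Both simulated dictionaries in [1] have this separable form.

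## IV. Cells of Arbitrary Shape

### A. The Optimal Trade-off

**Theorem 2.** *Let*

$$(\rho_2,\dots,\rho_6)=\big(1,\ \sqrt{\log n},\ \sqrt n,\ \sqrt{n\log n},\ n\big).$$

*For all $p\ge2$,*

$$\sum_{j=2}^{\min(k,6)}\rho_jp^{-j}\ \lesssim\ \Pi_k(n,p)\ \lesssim\ \Lambda\sum_{j=2}^{\min(k,6)}\rho_jp^{-j},$$

*where $\Lambda=\log n$ if $k=5$ and $p<(\log n)^{3/2}$, and $\Lambda=1$ otherwise.*

*Proof:* See Appendix. ∎

The even and odd terms have different origins. The hard instances have the form $\sum_la_l(\xi)y_l^2$, and one slack must cover the peaks of all the $a_l$, although these occur at different states. A linear factor of $a_l$ can be kept small on a convex set of large volume. The logarithm is the cost of doing so for all facets at once. A quadratic factor with a flat spectrum cannot be kept small on any such set. Each quadratic factor costs $\sqrt n$, and two of them reach the universal upper bound $n$.

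### B. The Number of Cells Needed for Safety

A *gain controller* is a law $u=U_0G_{K,1}x+U_0G_{K,2}Q(x)$ with $V_0[G_{K,1}\ G_{K,2}]=I$.

**Corollary 1.** *Fix $\lambda_0\in(0,1)$. Consider all plants and data satisfying Assumptions 1 and 2 for which some gain controller makes $\mathcal S$ $\lambda_0$-contractive. Let $M$ be the least number such that, for each of them, (2) is feasible with $\lambda=1$ on some cover with at most $M$ cells. Up to constants depending on $k$ and $\lambda_0$, the value of $M^{1/n}$ is as follows.*

| Degree $k$ | 2 | 3 | 4 or 5 | at least 6 |
|---|---|---|---|---|
| Box covers | $1$ | $n^{1/6}$ | $n^{1/4}$ | $n^{1/4}$ |
| All covers | $1$ | $(\log n)^{1/6}$ | $n^{1/8}$ | $n^{1/6}$ |

*Proof:* See Appendix. ∎

### C. Discussion

*1) Source of the growth.* The superexponential counts come from requiring one matrix to dominate the Hessian on an entire cell. The controller (3) is not responsible. The classical norming-grid argument [21] certifies it with a tightening independent of $n$.

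**Proposition 1.** *Let Assumptions 1 and 2 hold. Use the uniform grid with $p\ge4k^2$ pieces per coordinate. If (2c) holds and, for all $i,\ell$,*

$$|h_i(x_\ell)|\le\eta_i,\qquad\big|[X_1g_\ell]_i+h_i(x_\ell)\big|+16k^4p^{-2}\eta_i\le\lambda,$$

*then (3) makes $\mathcal S$ $\lambda$-contractive.*

*Proof:* See Appendix. ∎

*2) Scope.* The results are worst-case statements, and the constants are not optimized. The adapted cells depend on the closed-loop nonlinearity and may have many vertices, so Theorem 2 does not bound running time. The lower bounds hold however many vertices the cells have.

## V. Conclusion

For disturbance-free polynomial systems on a box, we determined the worst-case number of cells required by quadratic curvature compensation at a fixed margin, up to a factor $C^n$. From degree three onward, this number is superexponential, and adapted cells save a superexponential factor over grids. The logarithmic window in degree five and the corresponding laws for other safe sets remain open.

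## VI. Appendix

We use the following known facts. Here $C$ denotes an absolute constant.

**(F1) Markov.** If $\deg\varphi\le k$ and $x\in\mathcal S$, then $\|D^j\varphi(x)\|\le(2k^2)^j\|\varphi\|$. To see this, apply the univariate inequality on the segments from $x$ to $\pm v$, where $v\in\mathcal S$, and iterate.

**(F2) Grothendieck** [14]. If a matrix $G$ satisfies $\|Gy\|_1\le1$ on $\mathcal S$, there is a positive probability vector $\omega$ with $\sum_r(Gy)_r^2/\omega_r\le4$ on $\mathcal S$.

**(F3) Khintchine and Littlewood** [14], [22]. For uniform random signs $\epsilon$, $\|v\|_2\le\sqrt2\,\mathbb E|v^\top\epsilon|$. For a $j$-linear form, the numbers $w_a=\|T(e_a,\cdot,\dots,\cdot)\|_F$ satisfy $\sum_aw_a\le2^{(j-1)/2}\|T\|$.

**(F4) Gaussian matrix series** [16]. Suppose that the matrices $Z_a$ have at most $n^2$ rows and columns, $\sum Z_aZ_a^\top\preceq I$, and $\sum Z_a^\top Z_a\preceq I$. Then $\|\sum\zeta_aZ_a\|_{\rm op}\le t_n:=\sqrt{2\log(200n^3)}$ with probability at least $1-1/(100n)$.

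**(F5) Gaussian correlation** [15]. Closed symmetric convex sets satisfy $\gamma(\mathcal K\cap\mathcal K')\ge\gamma(\mathcal K)\gamma(\mathcal K')$.

**(F6) Volume inequalities** [17]. In $\mathbb R^d$, the unit ball has volume at most $(2\pi e/d)^{d/2}$. A convex body satisfies $|(\Omega-\Omega)/2|\ge|\Omega|$ (Brunn–Minkowski) and $|\Omega|^{1/d}\le C\,\mathbb E\sigma_\Omega(\zeta)/d$ (Urysohn). A symmetric one satisfies $|\Omega||\Omega^\circ|\le(2\pi e/d)^d$ (Santaló).

**(F7) Small balls** [18]. For a symmetric convex body $\Omega$ and $v$ uniform on the sphere, $\mathbb P\{\sigma_\Omega(v)\le s\,\mathbb E\sigma_\Omega(v)\}\le Cs$. This follows from Latała's inequality for the uniform measure on the ball.

**(F8) Uniform convergence** [19], [23]. Intersections of $s\ge2$ half-spaces in $\mathbb R^b$ have VC dimension at most $Cbs\log s$. On a class of VC dimension $D$, the empirical measure of $N$ independent samples has expected uniform error at most $C\sqrt{D/N}$.

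### A. Upper Bounds

For a symmetric $j$-linear form, write $\psi_T(x)=T(x,\dots,x)$. To prove $\tau(\psi_T,\mathcal K)\lesssim\rho$ for a symmetric convex set $\mathcal K$, it suffices to find $E\succeq0$ with $x^\top Ex\lesssim\rho$ on $\mathcal K$ and

$$|T(y,y,x,\dots,x)|\le y^\top Ey\qquad\forall x\in\mathcal K,\ y\in\mathbb R^n.\tag{5}$$

**Lemma 2.** *If $\|T\|\le1$, then $\tau(\psi_T,\mathcal S)\lesssim1$, $\sqrt n$, and $n$ for $j=2$, $j=3$, and $4\le j\le k$, respectively.*

*Proof:* For $j\ge4$, take $E=I$. For $j=2$, view $T$ as a matrix and take $\omega$ from (F2). Then

$$|y^\top Ty|\le\tfrac12\sum_a\big(\omega_ay_a^2+(Ty)_a^2/\omega_a\big),$$

and the right side is at most $5/2$ on $\mathcal S$.

For $j=3$, let $T_a=T(e_a,\cdot,\cdot)$. Apply (F2) to $(Gy)_{a,\epsilon}=2^{-n}\epsilon^\top T_ay$, where $\epsilon\in\{\pm1\}^n$, and put $\omega_a=\sum_\epsilon\omega_{a,\epsilon}$. By (F3) and Cauchy–Schwarz,

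$$\|T_ay\|_2^2\le2\omega_a\sum_\epsilon(Gy)_{a,\epsilon}^2/\omega_{a,\epsilon}.$$

Hence $\sum_a\|T_ay\|_2^2/\omega_a\le8$ on $\mathcal S$. For $x\in\mathcal S$ and all $y$,

$$|T(y,y,x)|\le\sqrt n\sum_a|y_a|\,\|T_ay\|_2\le\tfrac{\sqrt n}2\sum_a\big(\omega_ay_a^2+\|T_ay\|_2^2/\omega_a\big).$$

The last quadratic form is at most $9\sqrt n/2$ on $\mathcal S$. ∎

**Lemma 3.** *Let $\|T\|\le1$ and $j\in\{3,4,5\}$. There is a closed symmetric convex set $\mathcal K$ with $\gamma(\mathcal K)\ge0.85$ and $\tau(\psi_T,\mathcal K)\lesssim\bar\rho_j$, where*

$$\bar\rho_3=\sqrt{\log n},\qquad\bar\rho_4=\sqrt n,\qquad\bar\rho_5=\sqrt n\,(\log n)^{3/2}.$$

*Proof:* It suffices to obtain (5), with $\operatorname{tr}E\lesssim\bar\rho_j$, on a closed symmetric convex set of measure at least $0.9$. Intersecting with $\{x:x^\top Ex\le20\operatorname{tr}E\}$ then loses measure at most $0.05$.

For symmetric matrices $T_a$ and $\Sigma_0\succ0$ of order at most $n^2$, put

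$$\Sigma=\Sigma_0+\sum_aT_a\Sigma_0^{-1}T_a.\tag{6}$$

Since $\Sigma\succeq\Sigma_0$, we have $\sum T_a\Sigma^{-1}T_a\preceq\Sigma$. Applying (F4) to $\Sigma^{-1/2}T_a\Sigma^{-1/2}$ shows that

$$-t_n\Sigma\preceq\sum_ax_aT_a\preceq t_n\Sigma\tag{7}$$

on a symmetric convex set of measure at least $1-1/(100n)$.

*Order three.* Take $T_a=T(e_a,\cdot,\cdot)$ and $\Sigma_0=\operatorname{diag}(w_a+1/n)$. The diagonal entries of $\sum T_a^2$ are the numbers $w_a^2$. Thus $\operatorname{tr}\Sigma\le1+2\sum w_a\le5$, and $E=t_n\Sigma$ works.

*Reduction for orders four and five.* Order the coordinates so that $w_a$ is nonincreasing. By (F3), $w_a\le4/a$. For $s=0,\dots,\lceil\log_2n\rceil$, keep the entries of $T$ whose largest index lies in $(2^{s-1},2^s]$. This piece is a symmetric form in $m=\min(2^s,n)$ variables. Its squared Frobenius norm is at most $j\sum_{a>2^{s-1}}w_a^2\lesssim1/m$. Write it as $Cm^{-1/2}U$ with $\|U\|_F\le1$. We treat each piece, add the resulting matrices, and intersect the resulting sets.

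Given $\Sigma\succeq0$ on $\mathbb R^m\otimes\mathbb R^m$, define symmetric matrices $Y(x)$ and $\bar Y$ by

$$y^\top Y(x)y=(y\otimes x)^\top\Sigma(y\otimes x),\qquad\bar Y=\mathbb EY(\zeta).$$

Then $\operatorname{tr}\bar Y=\operatorname{tr}\Sigma$, and every set $\{x:Y(x)\preceq E\}$ is symmetric and convex.

*Order four.* Write $U(y,y,x,x)=(y\otimes x)^\top W(y\otimes x)$, with $W$ symmetric and $\|W\|_F\le1$. Take $\Sigma=(W^2)^{1/2}$. Then $|U(y,y,x,x)|\le y^\top Y(x)y$, $\|\Sigma\|_F\le1$, and $\operatorname{tr}\Sigma\le m$.

Each entry of $Y(\zeta)$ is the Gaussian quadratic form given by one block of $\Sigma$. Summing their variances gives $\mathbb E\|Y(\zeta)-\bar Y\|_F^2\le2$. Therefore

$$Y(\zeta)\preceq\bar Y+\sqrt{2/\delta}\,I$$

with probability at least $1-\delta$. Choose $\delta=\sqrt{m/n}/50$. These failure probabilities sum to less than $0.1$. The total trace is at most a constant times $\sum_s m^{1/2}(n/m)^{1/4}\lesssim\sqrt n$.

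*Order five.* Write

$$U(y,y,x,x,x)=(y\otimes x)^\top\Big(\sum_{a=1}^mx_aT_a\Big)(y\otimes x),$$

where the $T_a$ are now symmetric of order $m^2$ and $R=\sum T_a^2$ has trace at most one. Use (6) with

$$\Sigma_0^{-1}=I+(I/m+mR)^{-1}.$$

From $\Sigma_0\preceq I/m+mR$ and $\Sigma_0^{-1}\preceq(1+m)I$, we get $\operatorname{tr}\Sigma\le4m$. From $mT_a^2\preceq I/m+mR$, we get $T_a(I/m+mR)^{-1}T_a\preceq I/m$. Hence $\Sigma\preceq I+R+I\preceq3I$.

Put $E_0=\bar Y+3I$ and $Z_a=\Sigma^{1/2}(E_0^{-1/2}\otimes e_a)$. Then

$$\sum Z_a^\top Z_a=E_0^{-1/2}\bar YE_0^{-1/2}\preceq I,\qquad\sum Z_aZ_a^\top=\Sigma^{1/2}(E_0^{-1}\otimes I)\Sigma^{1/2}\preceq I.$$

By (F4), $Y(\zeta)\preceq t_n^2E_0$ with probability at least $1-1/(100n)$. Together with (7), this gives (5) for $U$ with the matrix $t_n^3E_0$, whose trace is at most $7mt_n^3$. There are at most $n$ pieces, so the total failure probability is at most $0.02$. The total trace is $\lesssim\sqrt n\,t_n^3$. ∎

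*Proof of the upper bounds in Theorems 1 and 2:* Cut each coordinate into $q$ equal pieces, and rescale one grid box to $\mathcal S$. By (F1), the homogeneous part of degree $j$ of each rescaled $\varphi_i$ is $\psi_T$ with $\|T\|\lesssim q^{-j}$. Lemma 2, with $q=\lfloor p\rfloor$, gives the bound in Theorem 1.

For Theorem 2, take $q=\lfloor p/2\rfloor$. By Lemma 2, the parts of degree at least six contribute $\lesssim nq^{-6}$ on any subcell. Set them aside, and process the degrees $j=\min(k,5),\dots,3$ in decreasing order.

At stage $j$, each current cell carries $n$ remainder polynomials of degree at most $j$. Their forms of order $l$ have norm $\lesssim q^{-l}$. Let $T^1,\dots,T^n$ be their forms of order $j$. By (F5), the sets supplied by Lemma 3 have an intersection of measure at least $0.85^n$. Choose a symmetric polytope $\mathcal K$ inside it with $\gamma(\mathcal K)\ge0.84^n$.

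We use the Gaussian packing argument from the proof of the dual Sudakov inequality [17]. Take a maximal family of points $z\in\mathcal S$ for which the sets $z/10+\mathcal K$ are disjoint. By symmetry, each has measure at least $e^{-n/200}\gamma(\mathcal K)$, so there are at most $1.2^n$ points. By maximality, the sets $z+20\mathcal K$ cover $\mathcal S$.

Intersect the current cell with these sets. On the piece belonging to $z$, subtract $\psi_{T^i}(x-z)$ from the $i$th remainder. By Lemma 3 and homogeneity, the subtracted term contributes $\lesssim\bar\rho_jq^{-j}$. The new remainder has degree below $j$. Its forms of order $l$ have changed by $\lesssim q^{-j}\le q^{-l}$, so the procedure can continue.

The final quadratic remainders contribute $\lesssim q^{-2}$. There are at most $q^n1.2^{3n}\le p^n$ cells.

It remains to compare $\bar\rho_5p^{-5}=\rho_5p^{-5}\log n$ with the other terms. If $p\ge(\log n)^{3/2}$, it is at most $\rho_4p^{-4}$. If $k\ge6$, use $\bar\rho_5p^{-5}\lesssim n^{3/4}p^{-5}\le\rho_4p^{-4}+\rho_6p^{-6}$. ∎

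### B. Lower Bounds

**Lemma 4.** *Let $\mathcal D$ be a nonempty compact family of diagonal matrices, and suppose that $-E\preceq D\preceq E$ for all $D\in\mathcal D$. Then*

$$\det E\ge\prod_l\max_{D\in\mathcal D}|D_{ll}|.$$

*Proof:* By continuity, assume that $E\succ0$. We symmetrize with the matrix geometric mean [20]. If $E_1=G^\top G$ and $E_2=G^\top\Gamma G$ are positive definite, with $\Gamma$ diagonal, then $E_1\#E_2=G^\top\Gamma^{1/2}G$. This mean is symmetric in its arguments and commutes with congruences.

Suppose that $E_1$ and $E_2$ both dominate $\pm D$, and put $D'=G^{-\top}DG^{-1}$. Then $D'$ and $\Gamma^{-1/2}D'\Gamma^{-1/2}$ are contractions. The square of the symmetric matrix $\Gamma^{-1/4}D'\Gamma^{-1/4}$ is similar to their product, so this matrix is also a contraction. Thus $E_1\#E_2$ dominates $\pm D$.

Let $J_l$ reverse the sign of coordinate $l$. Replace $E$ by $E\#(J_lEJ_l)$ for each $l$ in turn. Each step preserves the constraints, the determinant, and commutation with the earlier reflections. It also makes $E$ commute with $J_l$. The final matrix is diagonal, and for it the claim is immediate. ∎

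**Lemma 5.** *Let $\varphi(\xi,y)=\frac12\sum_{l=1}^ma_l(\xi)y_l^2$. Let $\mathcal C$ be a convex body, $\Omega$ its projection onto $\xi$, and $\beta$ the geometric mean of the numbers $\max_\Omega|a_l|$. Then*

$$\tau(\varphi,\mathcal C)\ge\frac{m\beta}{2\pi e}\Big(\frac{|\mathcal C|}{|\Omega|}\Big)^{2/m}.$$

*Proof:* Assume that $\beta>0$. Let $E$ be admissible in (4), with objective value $s$. Its $y$-block dominates $\pm\operatorname{diag}(a_l(\xi))$ for all $\xi\in\Omega$. By Lemma 4, this block has determinant at least $\beta^m$. Every $y$-fiber of $\mathcal C$ therefore lies in an ellipsoid of volume at most $(2\pi es/(m\beta))^{m/2}$. Some fiber has volume at least $|\mathcal C|/|\Omega|$. ∎

The next lemma is needed only for the logarithmic factors.

**Lemma 6.** *There is an absolute constant $C_0>1$ such that, for each $b\ge1$, there are $N\le C_0^b$ orthonormal bases $(v_{il})_{l\le b}$ of $\mathbb R^b$ with*

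$$\prod_{i,l}\sigma_{\mathcal K}(v_{il})^{1/(Nb)}\gtrsim\sqrt b\,|\mathcal K|^{1/b}$$

*for every symmetric convex body $\mathcal K$.*

*Proof:* A $1/2$-net in the norm of $\mathcal K$ gives a symmetric polytope $P$, with at most $2\cdot5^b$ vertices, such that $P\subseteq\mathcal K\subseteq2P$. It suffices to treat such $P$.

Draw the bases independently from Haar measure. Apply (F8) to the sets $\{\sigma_P\le s\}$ for each $l$, and average over $l$. For a suitable $N\le C_0^b$, some draw has uniform empirical error at most $1/b$. Fix this draw.

Let $\mu$ be the spherical mean of $\sigma_P$, and write $\sigma_{il}=\sigma_P(v_{il})$. By (F7), the fraction of pairs with $\sigma_{il}\le s\mu$ is at most $Cs$ whenever $s\ge1/b$. Call a pair *thin* if $\sigma_{il}<\mu/b$. Then the fraction of thin pairs is at most $C/b$, and

$$\frac1{Nb}\sum_{\text{not thin}}\log^+\frac\mu{\sigma_{il}}\le\int_0^{\log b}Ce^{-s}\,ds\le C.\tag{8}$$

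Fix $i$, and suppose that $r$ of its vectors are not thin. Project $P$ onto their span. By Jensen's inequality, the Gaussian mean of the support function of this projection is at most $\sqrt b\,\mu$. By Urysohn's inequality, its volume is at most $(C\sqrt b\,\mu/r)^r\le(eC)^b(\mu/\sqrt b)^r$, where the volume is read as one if $r=0$. Multiplying by the widths $2\sigma_{il}$ in the thin directions bounds $|P|$. Thus

$$\log|P|\le Cb+\sum_l\log\frac{\sigma_{il}}{\sqrt b}+\frac{b-r}2\log b+\sum_{l\text{ not thin}}\log^+\frac\mu{\sigma_{il}}.$$

Divide by $b$ and average over $i$. The last two terms become bounded, by the estimate on thin pairs and by (8). ∎

*Proof of the lower bounds in Theorems 1 and 2:* It suffices to obtain each term separately. The argument applies to every $p\ge1$.

For $\varphi=\|x\|_2^2/n$, every admissible matrix satisfies $E\succeq2I/n$. Some cell has volume at least $(2/p)^n$, and hence diameter $\gtrsim\sqrt n/p$ by (F6). This gives the term $p^{-2}$. That term dominates the others if $n$ is bounded or $p>n$, so assume that $n$ is large and $p\le n$.

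Fix a degree $j\in\{3,4,5,6\}$. Let $b\asymp\log n$ be the largest integer with $C_0^b\le n-1$. Let $m$ be the largest multiple of $2b$ with $n':=jm/2\le n$. Restrict the cover to a coordinate subspace of dimension $n'$, which does not increase $\tau$. Some restricted cell $\mathcal C$ has volume at least $2^{n'}p^{-n}$. Since $n-n'\lesssim\log n$ and $p\le n$,

$$|\mathcal C|^{2/m}=|\mathcal C|^{j/n'}\gtrsim p^{-j}.\tag{9}$$

Let $H$ be an $m\times m$ submatrix of a Sylvester–Hadamard matrix of order below $2m$. Its entries are $\pm1$, and $\|H\|_{\rm op}^2\le2m$. We use three kinds of lists $(f_l)_{l\le m}$. Each satisfies $\sum_lf_l^2\le2$ on the cube.

*(a) Linear factors for boxes.* In $m/2$ variables, put $f_l^{\rm a}=m^{-1}\sum_{s\le m/2}H_{ls}\xi_s$. On a box $\Omega$, the arithmetic–geometric mean inequality for the side lengths gives $\max_\Omega|f_l^{\rm a}|\ge|\Omega|^{2/m}/4$.

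*(b) Quadratic factors.* In $m$ variables, put $f_l^{\rm b}=m^{-1}\sum_sH_{ls}\xi_s^2$. Suppose that $|f_l^{\rm b}|\le\delta$ on a convex body $\Omega$, and let $\mathcal K=(\Omega-\Omega)/2$. The parallelogram identity bounds $|f_l^{\rm b}|$ by $2\delta$ on $\mathcal K$. Polarization bounds its bilinear form by $4\delta$ on $\mathcal K\times\mathcal K$. Hence $\operatorname{diag}(H_{l,:})\,\mathcal K\subseteq4\delta m\,\mathcal K^\circ$. By (F6), $|\Omega|^2\le|\mathcal K|^2\le(8\pi e\delta)^m$. Therefore

$$\max_\Omega|f_l^{\rm b}|\gtrsim|\Omega|^{2/m}.$$

*(c) Linear factors for several facets.* Split $m/2$ variables into blocks of size $b$, and use basis $i$ of Lemma 6 in every block. List each resulting unit vector $v$ twice, and let the $f_{il}^{\rm c}$ be the $m$ functions $v^\top\xi/\sqrt m$. Given a convex body $\Omega$, apply Lemma 6 to $(\Omega_r-\Omega_r)/2$ for each block projection $\Omega_r$, and use $|\Omega|\le\prod_r|\Omega_r|$. For some $i$, the geometric mean over $l$ of $\max_\Omega|f_{il}^{\rm c}|$ is then $\gtrsim\sqrt{b/m}\,|\Omega|^{2/m}$.

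Now let $\varphi=\frac12\sum_la_l(\xi)y_l^2$, with coefficients from the following table. In products, the two factors use disjoint variables. Rows containing $i$ define one polynomial for each $i\le N\le n-1$.

| Cells | Degree $j$ | $a_l$ | $\kappa$ |
|---|---|---|---|
| boxes | 3 | $f_l^{\rm a}/\sqrt m$ | $\sqrt m$ |
| boxes | 4 | $f_l^{\rm a}(\xi')f_l^{\rm a}(\xi'')$ | $m$ |
| all | 3 | $f_{il}^{\rm c}/\sqrt m$ | $\sqrt b$ |
| all | 4 | $f_l^{\rm b}/\sqrt m$ | $\sqrt m$ |
| all | 5 | $f_l^{\rm b}(\xi')f_{il}^{\rm c}(\xi'')$ | $\sqrt{mb}$ |
| all | 6 | $f_l^{\rm b}(\xi')f_l^{\rm b}(\xi'')$ | $m$ |

In every row, $\varphi$ is homogeneous of degree $j$ in $n'$ variables. Cauchy–Schwarz gives $\sum_l|a_l|\le2$, so $\|\varphi\|\le1$.

For polynomials of degree at most two on a convex body, $\max|ff'|\gtrsim\max|f|\max|f'|$. Indeed, restrict to the segment joining their maximizers, and use compactness of the unit sphere of univariate quadratics. Also, the volume of a body is at most the product of the volumes of its $\xi'$- and $\xi''$-projections.

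In the notation of Lemma 5, estimates (a)–(c) therefore give $m\beta\gtrsim\kappa|\Omega|^{2/m}$ in every row, for some $i$ where applicable. Lemma 5 and (9) yield

$$\tau(\varphi,\mathcal C)\gtrsim\kappa\,|\mathcal C|^{2/m}\gtrsim\kappa\,p^{-j}.$$

Since $m\asymp n$ and $b\asymp\log n$, these are all the required terms. ∎

### C. Control Consequences

*Proof of Corollary 1:* Let $f$ be the $\lambda_0$-contractive closed loop, and set $g_\ell=G_{K,1}x_\ell$. Then $X_1g_\ell+h(x_\ell)=f(x_\ell)$ and $\nabla^2h_i=\nabla^2f_i$. Apply the upper bounds proved above to the polynomials $f_i/\lambda_0$. If $p$ is a sufficiently large multiple of the table entry, then $\tau(h_i,\mathcal C_c)<2(1-\lambda_0)$ on every cell. By Lemma 1, (2) is feasible with $\lambda=1$.

For the converse, the cases $k=2$, bounded $n$, and $M^{1/n}>n$ are immediate. Otherwise, take the polynomials $\varphi_i$ from a row of the preceding table with $j\le k$, padded with zeros. Consider

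$$x_i(t+1)=\lambda_0\varphi_i(x(t))\quad(i<n),\qquad x_n(t+1)=u(t).$$

Let $Q$ be a basis of their span. The entries of $(x,Q)$ are linearly independent functions, so data with $[V_0;U_0]$ of full row rank exist. The zero gain controller is then available and makes $\mathcal S$ $\lambda_0$-contractive.

For any solution of (2c) and any $i<n$, we have $[X_1g_\ell]_i=0$ and $h_i=\lambda_0\varphi_i$. Feasibility with $\lambda=1$ therefore bounds these tightenings by $2$. Lemma 1 gives $\tau(\varphi_i,\mathcal C_c)\le32/\lambda_0$ on every cell. With $p=M^{1/n}$, the lower bound forces $p\gtrsim(\lambda_0\kappa)^{1/j}$. The rows $j=3,4$ for boxes and $j=3,4,6$ for all covers give the stated orders. ∎

*Proof of Proposition 1:* Let $\delta=8k^4p^{-2}\le1/2$. Within a cell, $\|x_\ell-x\|_\infty\le2/p$. Expand $h_i$ about $x$. The linear terms cancel under the weights $\theta_\ell$, so (F1) gives

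$$\Big|h_i(x)-\sum_\ell\theta_\ell h_i(x_\ell)\Big|\le\delta\|h_i\|.$$

Thus $\|h_i\|\le\eta_i+\delta\|h_i\|$, and the interpolation error is at most $2\delta\eta_i$. Under (3), the successor is $\sum_\ell\theta_\ell X_1g_\ell+h(x)$. Averaging the node inequalities bounds each of its entries by $\lambda$ in absolute value. ∎
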